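# STOCHASTIC GENERALIZED GRADIENT METHOD WITH LONG MEMORY ON NONCONVEX FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

## 1. GRADIENT AVERAGING IN PROBLEMS WITH NONCONVEX CONSTRAINTS

We study the stochastic programming problem

$$\text{minimize } [F(x)=\mathbf E f(x,\theta)] \tag{1}$$

subject to

$$x\in X=\{x\in R^n\mid \psi(x)\le 0\}, \tag{2}$$

where $F$ and $\psi$ are generalized differentiable functions with subdifferentials $\bar\partial F$, $\bar\partial\psi$ (see Section 3). The set $X$ is compact and regular, i.e., $0\notin\bar\partial\psi(x)$ whenever $\psi(x)=0$. Let $N_X(x)$ be the cone generated by $\bar\partial\psi(x)$ if $\psi(x)=0$, and $\{0\}$ otherwise. The stationary points and values are

$$X^*=\{x\in X\mid 0\in\bar\partial F(x)+N_X(x)\},\qquad F^*=F(X^*).$$

The stochastic generalized gradient method of Ermol'ev and Norkin [1] has the form

$$x^0\in X,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k), \tag{3}$$

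where $s^k$ is a weighted mean of observations $\xi^0,\dots,\xi^k$. We take $\Pi_X(y)$ to be the set of points of $X$ nearest to $y$. Throughout the article

$$\mathbf E\{\xi^k\mid x^0,\dots,x^k,\xi^0,\dots,\xi^{k-1}\}=g^k\in\bar\partial F(x^k),\qquad \|\xi^k\|\le C, \tag{4}$$

the weights and steps are deterministic, and

$$\rho_k\ge\rho_{k+1}>0,\qquad \sum\rho_k=\infty,\qquad\sum\rho_k^2<\infty. \tag{5}$$

We say that the method *converges* if, almost surely, all limit points of $\{x^k\}$ lie in $X^*$ and $\{F(x^k)\}$ has a limit. In [1] convergence is established when $F^*$ contains no interval and $s^k$ is the mean of the last $n_k$ observations, with $n_k$ bounded.

Averaging and nonconvex projection interfere with each other. The vector $s^k$ accumulates a component normal to the boundary, which the projection cancels at every step but never erases. When the boundary turns, part of this component becomes tangential. It brakes the motion along a convex boundary and accelerates it along a concave one. We therefore ask *how long a memory a given feasible set can tolerate*.

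If $\alpha_k$ is the weight of $\xi^k$ in $s^k$, we call $c_k=\rho_k/\alpha_k$ the *memory time*. It equals $n_k\rho_k$ for a window of length $n_k$. By *long memory* we mean the exponential averaging

$$s^k=(1-\alpha_k)s^{k-1}+\alpha_k\xi^k,\qquad s^{-1}=0, \tag{6}$$

with

$$0<\alpha_k\le1,\qquad \rho_k/\alpha_k\to c\in(0,\infty). \tag{7}$$

An example is the mean of all past observations with $\rho_k=c/(k+1)$.

Averaging with vanishing memory time is classical [2, 3]. The closest result on long memory is due to Ruszczyński [4]. It covers generalized differentiable objectives, but the method forms convex combinations of feasible points and requires a convex $X$. Related momentum methods are analyzed on convex sets in [5] and without constraints in [6, 7]. Nonconvex constraints are handled by projection without averaging in [8] and by multipliers in [9]. For smooth deterministic objectives, Lapucci and Scuppa [10] combine momentum with nonconvex projection by backtracking on function values, and Muehlebach and Jordan [11] replace projection by an impact law.

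Section 2 gives two examples of nonconvergence, and Section 3 collects the tools. Section 4 proves that, for forward-moving windows with nondecreasing weights, the theorem of [1] holds for all problems if and only if $c_k\to0$. Sections 5 and 6 treat long memory, still assuming that $F^*$ contains no interval. In Section 5 we prove convergence under the condition

$$cL\le R(X),$$

where $L$ bounds the generalized gradients and $R(X)$ is the least radius of concavity of $X$. This condition is exact for every set with a $C^\infty$ boundary, provided that $\rho_k/\rho_{k+1}$ is bounded. Section 6 shows that a simple correction of $s^k$ restores convergence for every $c$ on every regular set.

## 2. EXAMPLES OF NONCONVERGENCE

In both examples the objective is convex.

### 2.1. Polygon with a Reentrant Corner

Let

$$F(x)=x_2+0.11|x_1|,\qquad \psi(x)=\max\{|x_1|-1,\ x_2-1,\ -x_2-0.1|x_1|\}, \tag{8}$$

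with Clarke subdifferentials. Since $\partial F/\partial x_2=1$, a stationary point must lie on the lower boundary $x_2=-0.1|x_1|$. There $F=0.01|x_1|$, and we obtain $X^*=\{0\}$.

A point that has just passed the corner remembers the gradient of the face it has left, and this gradient drives it uphill along the new face. Theorem 4.1 shows that, for the averaging rules considered there and exact gradients, no trajectory converges unless $c_k\to0$.

### 2.2. Annulus

Identify $R^2$ with the complex plane. Let $X=\{1\le|x|\le2\}$ and $F(x)=|x|+\varepsilon\operatorname{Re}x$, with a small $\varepsilon>0$. The objective is smooth on $X$, and $X^*=\{\pm1\}$. Apply (3), (6), (7) with $c>1$ and exact gradients.

Suppose that $|x^k|=1$ and that $z^k=s^{k-1}/x^k$ is close to $z_*=(1+i\sqrt{c-1})/c$. For large $k$ the point $x^k-\rho_ks^k$ falls into the hole. Hence $|x^{k+1}|=1$ and

$$x^{k+1}=x^k\big(1-i\rho_k\operatorname{Im}z^k+o(\rho_k)\big),$$

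$$z^{k+1}=z^k+\rho_k\big(H(z^k)+O(\varepsilon)+o(1)\big),\qquad H(z)=(1-z)/c+iz\operatorname{Im}z.$$

We have $H(z_*)=0$. The Jacobian of $H$ at $z_*$ has trace $-1/c$ and determinant $2(c-1)/c^2$, so $z_*$ is asymptotically stable. By Lemma 3.4 below, if $\varepsilon$ is small and $z^k$ is close to $z_*$ at a sufficiently late step, it stays close forever. The iterates then rotate without end, and every point of the inner circle is a limit point.

**Remark 2.1.** Finitely many noisy observations produce the required state with positive probability. Given $k_0$ and a vector $v$, put $a^k=0$ for $k<k_0$ and $a^{k_0}=v/\alpha_{k_0}$. For $k\le k_0$ let $\xi^k$ equal $a^k$ or $2g^k-a^k$ with equal probabilities. Then (4) holds, and with positive probability $x^{k_0}=x^0$, $s^{k_0}=v$. For the annulus take $x^0=1$, $v=z_*$.

## 3. GENERALIZED DIFFERENTIABLE FUNCTIONS AND LIMIT TRAJECTORIES

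**Definition 3.1** [12]. A function $f:R^n\to R$ is *generalized differentiable* if there is an upper semicontinuous mapping $\bar\partial f$ with nonempty convex compact values such that, for every $x$,

$$\sup_{g\in\bar\partial f(z)}|f(z)-f(x)-\langle g,z-x\rangle|=o(\|z-x\|),\qquad z\to x. \tag{9}$$

These functions are locally Lipschitzian. They include smooth and convex functions and are closed under maxima, minima, and composition. The Clarke subdifferential $\partial f$ satisfies (9) and is contained in every $\bar\partial f$ [3, 12].

By regularity, $N_X$ has convex values and a closed graph, so $X^*$ and $F^*$ are compact. The multiplier rule [13, Theorem 6.1.1] shows that $N_X(x)$ contains the convex cone of proximal normals

$$P_X(x)=\{h\mid x\in\Pi_X(x+\lambda h)\text{ for some }\lambda>0\}.$$

In all methods below $\|s^k\|\le C$, and (3) can be written as

$$x^{k+1}=x^k-\rho_k(s^k+h^k),\qquad h^k\in P_X(x^{k+1}),\qquad\|h^k\|\le\|s^k\|. \tag{10}$$

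We pass to continuous time as in [14]. Put $t_k=\rho_0+\dots+\rho_{k-1}$. Let $x(t)$ be the piecewise linear curve with $x(t_k)=x^k$, constant for $t\le0$. For any curve $y$ write $y_\tau=y(\tau+\cdot)$. A *limit trajectory* is a locally uniform limit on $R$ of shifts $x_{\tau_j}$, $\tau_j\to\infty$. The limit trajectories form a compact shift-invariant set $\Lambda$ of Lipschitzian curves in $X$. The limit points of $\{x^k\}$ are exactly the points $y(0)$, $y\in\Lambda$.

We identify a bounded sequence $u^k$ with the step function equal to $u^k$ on $[t_k,t_{k+1})$. Along a subsequence, its shifts by $\tau_j$ converge weakly in $L^2$ on bounded intervals. The limit is denoted by $u(t)$. Thus (10) gives $\dot y=-s-h$.

The four lemmas of this section are variants of known facts (see [4, 14–16]).

**LEMMA 3.1.** *Let the sets $G(x)$ be closed and convex, and let $\operatorname{dist}(u^{k_j},G(x))\to0$ whenever $k_j\to\infty$, $x^{k_j}\to x$. Then $u(t)\in G(y(t))$ almost everywhere. In particular, $g(t)\in\bar\partial F(y(t))$ and $h(t)\in N_X(y(t))$.*

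**Proof.** For each $t$, the distance from the shifted step functions to $G(y(t))$ tends to zero. The same holds for convex combinations of tails of this sequence. By Mazur's theorem, suitable combinations converge to $u$ almost everywhere. Q.E.D.

**LEMMA 3.2.** *Let $y$ be a Lipschitzian curve in $X$, and let $g(t)\in\bar\partial F(y(t))$, $h(t)\in N_X(y(t))$ be measurable. Then almost everywhere*

$$\frac d{dt}F(y)=\langle g,\dot y\rangle,\qquad\langle h,\dot y\rangle=0.$$

**Proof.** For almost every $t$, both $y$ and $F(y)$ are differentiable at $t$. By Lusin's theorem we may also assume that $(g,h)(t')\to(g,h)(t)$ along some sequence $t'\to t$, $t'\ne t$. Apply (9) with $x=y(t)$, $z=y(t')$ and divide by $t'-t$. This gives the first equality.

If $h(t)\ne0$, then $\psi$ vanishes at $y(t)$ and $y(t')$, and $h(t')$ is a bounded multiple of an element of $\bar\partial\psi(y(t'))$. The same argument for $\psi$ gives the second equality. Q.E.D.

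**LEMMA 3.3.** *Let $V:\Lambda\to R$ be continuous, and suppose that for every $y\in\Lambda$:*

*(i) $V(y_\tau)$ is nonincreasing in $\tau$;*

*(ii) if $V(y_\tau)=V(y)$ for all $\tau\ge0$, then $y(0)\in X^*$ and $V(y)=F(y(0))$.*

*Then $V(\Lambda)$ is a point or an interval contained in $F^*$, and $y(0)\in X^*$ for every minimizer $y$ of $V$. If $F^*$ contains no interval, then all limit points of $\{x^k\}$ lie in $X^*$ and $\{F(x^k)\}$ has a limit.*

**Proof.** By Tietze's theorem, extend $V$ continuously to all continuous curves. The limit values of the continuous function $v(\tau)=V(x_\tau)$ fill the set $V(\Lambda)=[v_-,v_+]$. By (i), condition (ii) applies to every minimizer of $V$.

Let $v_-<l<l'<v_+$. There are intervals $[\tau_j,\tau_j']$, $\tau_j\to\infty$, on which $v\ge l$, with $v(\tau_j)=l$ and $v(\tau_j')=l'$. We may assume that $x_{\tau_j}\to y$. A finite limit point $T$ of $\tau_j'-\tau_j$ would give $V(y_T)>V(y)$, contrary to (i). Hence $V(y_\tau)=l$ for all $\tau\ge0$, and $l\in F^*$. Since $F^*$ is closed, it contains $V(\Lambda)$.

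If $F^*$ contains no interval, then $V$ is constant and (ii) applies to all of $\Lambda$. Q.E.D.

**LEMMA 3.4.** *Let $Z$ be a compact asymptotically stable invariant set of a smooth system $\dot z=H(z)$, and let $\mathcal U$ be a neighborhood of $Z$. There is $\eta>0$ with the following property. If a sequence starts within $\eta$ of $Z$ and satisfies*

$$\rho_k\le\eta,\qquad\|z^{k+1}-z^k-\rho_kH(z^k)\|\le\eta\rho_k$$

*as long as $z^k\in\mathcal U$, then it never leaves $\mathcal U$.*

**Proof.** Let $\mathcal U$ contain the $3\varepsilon$-neighborhood of $Z$. Choose $\delta<\varepsilon$ and $T$ so that solutions starting within $\delta$ of $Z$ stay within $\varepsilon$ of it, and within $\delta/2$ after time $T$. For small $\eta$, Gronwall's inequality keeps the sequence within $\delta/2$ of such a solution during time $T+1$. The sequence thus returns to the $\delta$-neighborhood, and the argument repeats. Q.E.D.

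## 4. CONVERGENCE CRITERION FOR ARBITRARY REGULAR SETS

Let $w_k>0$ and the integers $r_k\in[0,k]$ be nondecreasing in $k$. Put

$$s^k=\frac1{W_k}\sum_{r=r_k}^kw_r\xi^r,\qquad W_k=\sum_{r=r_k}^kw_r,\qquad c_k=\frac{\rho_kW_k}{w_k}. \tag{11}$$

The choice $w_k=1$ gives forward-moving windows of any length. The choice $r_k=0$ gives (6) whenever $\alpha_0=1$ and $1<1/\alpha_{k+1}\le1+1/\alpha_k$.

**THEOREM 4.1.** *For method (3), (5), (11), the following assertions are equivalent.*

*(a) $c_k\to0$.*

*(b) For every problem (1), (2) and all observations satisfying (4), almost surely the limit values of $\{F(x^k)\}$ form a point or an interval in $F^*$, and the limit points of $\{x^k\}$ with the least value of $F$ lie in $X^*$. If $F^*$ contains no interval, the method converges.*

*(c) In problem (8) with $\xi^k\in\partial F(x^k)$, at least one trajectory tends to $0$.*

Thus, for $\rho_k=(k+1)^{-\gamma}$, $1/2<\gamma\le1$, the exact condition on a forward-moving window is $n_k=o(k^\gamma)$. The main point is necessity, which we state separately.

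**LEMMA 4.1.** *Assertion (c) implies (a).*

**Proof.** Let $x^k\to0$. The argument has three steps.

1⁰. Write $\xi^k=(0.11\sigma_k,1)$, where $|\sigma_k|\le1$ and $\sigma_k=\operatorname{sign}x_1^k$ if $x_1^k\ne0$. Split $W_k$ into the weights that agree and disagree with the current sign:

$$A_k=\sum_{r=r_k}^kw_r\frac{1+\sigma_k\sigma_r}2,\qquad B_k=W_k-A_k,\qquad q_k=\frac{B_k}{W_k}.$$

Before projection, each step decreases $x_2+0.1|x_1|$ by at least $0.989\rho_k$. Hence from some step on all iterates lie on the lower boundary. A point $z\notin X$ near the origin is projected onto the face with the sign of $z_1$ (either face if $z_1=0$). The first coordinate of the projection has modulus $(|z_1|-0.1z_2)/1.01>0$. For $u_k=|x_1^k|$ and large $k$ this gives

$$1.01u_{k+1}=|u_k-0.11\rho_k(1-2q_k)|+0.01u_k+0.1\rho_k.$$

In particular, $u_k\ge0.1\rho_{k-1}/1.01\ge0.1\rho_k/1.01$. The expression under the modulus is nonnegative if the sign is preserved and nonpositive if it changes. Therefore

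$$1.01(u_{k+1}-u_k)=0.22\rho_k(q_k-1/22)\quad\text{if }\sigma_{k+1}=\sigma_k, \tag{12}$$

$$q_k<1/20\quad\text{if }\sigma_{k+1}\ne\sigma_k. \tag{13}$$

2⁰. Call a maximal interval of indices with constant $\sigma_k$ a *run*. Within a run $B_k$ is nonincreasing. As long as $B_k>0$, the window contains the whole run up to $k$. In an infinite run we would thus have $q_k\to0$ and, by (12), $u_k\to-\infty$. So there are infinitely many runs $(k_i,k_{i+1}]$.

Fix a late run. Put $M=B_{k_i}$ and $m_k=\sum_{k_i<r\le k}w_r$. Within the run,

$$A_k\le M+m_k,\qquad A_k\ge m_k\ \text{ if }B_k>0. \tag{14}$$

The numbers $\beta_k=\rho_k/w_k$ are nonincreasing. We claim that

$$\beta_jm_j\le8\beta_jM+\varepsilon_i,\qquad k_i<j\le k_{i+1}, \tag{15}$$

with $\varepsilon_i\to0$. It suffices to consider $m=m_j\ge8M$. Let $l$ be the first index of the run with $m_l\ge m/2$.

Suppose that $B_l\ge m/60$, and let $l'\le l$ be the first index with $m_{l'}>m/8$. For $k_i<k<l'$ we have $A_k\le m/4$, so $q_k\ge1/16$. The sum of $\rho_k$ over these indices is at least $\beta_jm/8-\rho_{l'}$.

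Suppose that $B_l<m/60$. Then (14) gives $q_k\le1/31$ for $l\le k<j$. The sum of $\rho_k$ over these indices is at least $\beta_jm/2-\rho_j$.

In either case, by (12), $u_k$ changes by at least a fixed multiple of the indicated sum. Since $u_k\to0$ and $\rho_k\to0$, we obtain (15).

3⁰. By (13), $\beta_jM\le c_{k_i}/20$. For $j=k_{i+1}$, relations (13) and (14) give $19W_j/20\le M+m_j$. Together with (15), this yields

$$c_{k_{i+1}}\le\frac9{19}c_{k_i}+\frac{20}{19}\varepsilon_i.$$

Hence $c_{k_i}\to0$. For the other indices of the run, $c_j\le c_{k_i}+\beta_jm_j$, which also tends to zero by (15). Q.E.D.

**Proof of Theorem 4.1.** Clearly (b) implies (c), so it remains to derive (b) from (a). Write $s^k=\sum_{r\le k}\lambda_{kr}\xi^r=\bar g^k+\zeta^k$, where $\bar g^k=\sum_r\lambda_{kr}g^r$.

1⁰. The weights $\lambda_{kr}$ are nondecreasing in $r\le k$. Hence they form a mixture of uniform distributions on intervals ending at $k$. By the Hardy–Littlewood inequality [17],

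$$\sum_k\Big(\max_{m\le k}\frac1{k-m+1}\sum_{r=m}^k|a_r|\Big)^2\le4\sum_ka_k^2,$$

the matrix $(\lambda_{kr})$ and its transpose have norm at most 2 in $l^2$. Since martingale differences are orthogonal, for every finite set $J$

$$\mathbf E\Big\|\sum_{k\in J}\rho_k\zeta^k\Big\|^2\le4C^2\sum_r\Big(\sum_{k\in J}\rho_k\lambda_{kr}\Big)^2\le16C^2\sum_{k\in J}\rho_k^2.$$

Take $J=\{k\mid i/m\le t_k<(i+1)/m\}$ and sum over $i$. It follows that almost surely, for every integer $m\ge1$, these block sums tend to zero as $i\to\infty$. Since $\zeta^k$ is bounded, all its weak limits $\zeta(t)$ vanish.

2⁰. Interchanging the order of summation and using $r_i\le r_k$ for $i\le k$, we obtain

$$\sum_r\lambda_{kr}\|x^k-x^r\|\le2C\sum_{i=r_k}^k\rho_i\frac{W_i}{W_k}=2C\sum_i\lambda_{ki}c_i\to0,$$

because $c_i\to0$ and $\lambda_{ki}\le1/(k-i+1)$. Thus the total weight of the points $x^r$ outside any fixed ball around $x^k$ tends to zero. By upper semicontinuity, Lemma 3.1 applies to $\bar g^k$ and $\bar\partial F$.

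3⁰. Every limit trajectory therefore satisfies $\dot y=-s-h$ with $s\in\bar\partial F(y)$, $h\in N_X(y)$. Lemma 3.2 gives $dF(y)/dt=-\|\dot y\|^2$. If $F(y)$ is constant for $t\ge0$, then $y$ is constant there and $s+h=0$, so $y(0)\in X^*$. Apply Lemma 3.3 with $V(y)=F(y(0))$. Q.E.D.

## 5. METHOD WITH LONG MEMORY ON A SET OF BOUNDED CONCAVITY

**Definition 5.1.** The *radius of concavity* $R(X)$ is the supremum of the numbers $R>0$ for which there is $\delta>0$ such that

$$\langle h,z-x\rangle\le\frac{\|h\|\,\|z-x\|^2}{2R}\qquad\text{for all }x,z\in X,\ \|z-x\|<\delta,\ h\in P_X(x). \tag{16}$$

If there are no such numbers, $R(X)=0$.

This is a local form of Federer's reach [18]. It is infinite for convex sets, equals 1 for the annulus of Section 2.2, and equals 0 for the polygon of Section 2.1.

**THEOREM 5.1.** *Let $\|g\|\le L$ for all $g\in\bar\partial F(x)$, $x\in X$, where $L>0$, and let $F^*$ contain no interval. If $cL\le R(X)$, then method (3)–(7) converges.*

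**THEOREM 5.2.** *Let $\psi\in C^\infty$, $\bar\partial\psi=\{\nabla\psi\}$. Let the steps and weights satisfy (5), (7) and $\sup\rho_k/\rho_{k+1}<\infty$. If $cL>R(X)$, then there is a generalized differentiable $F$ with Lipschitz constant $L$, with $\bar\partial F=\partial F$ and $F^*$ of measure zero, on which method (3), (6) fails. Namely, for some $x^0$ and some observations (4), only finitely many of them noisy, $\{x^k\}$ has a nonstationary limit point with positive probability.*

**Proof of Theorem 5.1.** We show that an energy decreases along limit trajectories.

1⁰. A vector $h$ satisfying the inequality in (16) at a point $x$, for all nearby $z\in X$, is a proximal normal. Hence $P_X$ has a closed graph. Next, $\|s^k-s^{k-1}\|=O(\rho_k)$, and the martingale $\sum\alpha_k(\xi^k-g^k)$ converges almost surely. Along a subsequence, the shifts of $s^k$ therefore converge locally uniformly to a Lipschitzian function. By Lemma 3.1, every limit trajectory satisfies on the whole line

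$$\dot y=-s-h,\qquad c\dot s=g-s,\qquad g\in\bar\partial F(y),\qquad h\in P_X(y). \tag{17}$$

Since $s$ is bounded, $s(t)=c^{-1}\int_0^\infty e^{-u/c}g(t-u)\,du$, so $\|s\|\le L$. Substituting $x=y(t)$, $z=y(t\pm\eta)$ in (16) and letting $\eta\to0$, we get $\langle h,\dot y\rangle=0$. Consequently,

$$\langle s,\dot y\rangle=-\|\dot y\|^2,\qquad\|h\|^2\le L^2-\|\dot y\|^2. \tag{18}$$

2⁰. The velocity may be discontinuous, so we use difference quotients, as for monotone evolution equations [19]. Let $R<R(X)$ and $e(t)=y(t+\eta)-y(t)$ with a small $\eta$. Applying (16) at both $y(t)$ and $y(t+\eta)$, we find

$$\frac d{dt}\frac{\|e\|^2}2\le-\langle s(t+\eta)-s(t),e\rangle+\frac{\|h(t)\|+\|h(t+\eta)\|}{2R}\|e\|^2.$$

Divide by $\eta^2$ and let $\eta\to0$, then $R\to R(X)$. The difference quotients converge boundedly almost everywhere, and $h(\cdot+\eta)\to h$ locally in $L^1$. In the sense of distributions,

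$$\frac d{dt}\frac{\|\dot y\|^2}2\le-\langle\dot s,\dot y\rangle+\frac{\|h\|}{R(X)}\|\dot y\|^2.$$

Now use (17), (18), Lemma 3.2, and the bounds $c/R(X)\le1/L$ and $1-\sqrt{1-a}\ge a/2$:

$$\frac d{dt}\Big(F(y)+\frac c2\|\dot y\|^2\Big)\le-\Big(1-\frac{c\|h\|}{R(X)}\Big)\|\dot y\|^2\le-\frac{\|\dot y\|^4}{2L^2}. \tag{19}$$

3⁰. Define

$$V(y)=\int_0^1\Big(F(y)+\frac c2\|\dot y\|^2\Big)dt. \tag{20}$$

This functional is continuous on $\Lambda$. Indeed, let $y^j\to y$ in $\Lambda$, and let $s_j,h_j$ correspond to $y^j$ in (17). Along a subsequence, $s_j\to s$ uniformly on $[0,1]$, while $\dot y^j\to\dot y$ and $h_j\to h=-s-\dot y$ weakly. As in Lemma 3.1, $h\in P_X(y)$, so $\langle h,\dot y\rangle=0$. Hence

$$\int_0^1\|\dot y^j\|^2dt=-\int_0^1\langle s_j,\dot y^j\rangle dt\to-\int_0^1\langle s,\dot y\rangle dt=\int_0^1\|\dot y\|^2dt.$$

4⁰. By (19), $V(y_\tau)$ is nonincreasing. If it is constant for $\tau\ge0$, then $y(t)=y(0)$ for $t\ge0$. In that case $-s(t)\in P_X(y(0))$ for $t\geq 0$, and (17) shows that the distance from $s(t)$ to $\bar\partial F(y(0))$ tends to zero. Thus $y(0)\in X^*$, and Lemma 3.3 applies. Q.E.D.

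**Remark 5.1.** The function $\psi$ plays no role in this proof. With $N_X$ replaced by $P_X$, Theorem 5.1 holds for every compact set with $R(X)>0$, including smooth manifolds.

**Proof of Theorem 5.2.** We make the iterates perform van der Pol oscillations along a concave arc of the boundary. Rescaling $F$ and the steps, assume that $L=1$.

1⁰. Let $d$ be the signed distance to the boundary, negative inside $X$, and let $\nu=\nabla d$. The Hessian $\nabla^2d$ annihilates $\nu$. If all its eigenvalues on the boundary were at least $-1/c$, Taylor's formula applied to $d(z)\le0$ would give $R(X)\ge c$. So at some boundary point there is a unit tangent vector $e$ with $\kappa_0=-\langle\nabla^2d\,e,e\rangle>1/c$. Take this point as the origin and $e$ as the first axis, and write $x=(x_1,\tilde x)$.

Choose $\beta\in(1/(c\kappa_0),1)$ and $\eta>0$ with $\beta(1+\eta)+\eta\le1$. A short smooth boundary arc tangent to $e$ at the origin extends to a $C^\infty$ graph $\tilde x=\varphi(x_1)$, $x_1\in R$, with $\|\varphi'\|\le\eta$. Let $\gamma(u)$ parametrize this graph by arc length, with $\gamma(0)=0$. Put

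$$F(x)=\beta\|\tilde x-\varphi(x_1)\|+U(x_1),$$

where $U\in C^\infty$, $|U'|\le\eta$, and $F(\gamma(u))=u^2/(2c)$ for small $|u|$. This function is generalized differentiable and has Lipschitz constant 1. On the graph,

$$\partial F=\{(U'-\beta\langle b,\varphi'\rangle,\ \beta b)\mid\|b\|\le1\}.$$

Every $\xi\in\partial F(\gamma(u))$ satisfies $\langle\xi,\gamma'\rangle=(F\circ\gamma)'$. Thus $\gamma(u)\notin X^*$ for small $u\neq0$. Conversely, for small $|u|$,

$$\|\xi\|\le\beta,\quad\langle\xi,\gamma'(u)\rangle=u/c\quad\Longrightarrow\quad\xi\in\partial F(\gamma(u)). \tag{21}$$

A stationary point off the graph is a critical point of $F$ or of its restriction to the boundary, and both are $C^\infty$ there. A stationary point on the graph is either critical for $F\circ\gamma$ or one of at most countably many transversal crossings of the boundary. By Sard's theorem, $F^*$ has measure zero.

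2⁰. Let $\kappa(u)=-\langle(\nu\circ\gamma)',\gamma'\rangle$, so that $\kappa(0)=\kappa_0$. For a small $\delta>0$ and $|u|\le4\delta$, define the outward normal vector

$$m(u)=\frac{1+\delta-u^2/\delta}{c\kappa(u)}\,\nu(\gamma(u)).$$

As $\delta\to0$ we have $\|m\|=1/(c\kappa_0)+O(\delta)$ and $\|m'\|=O(1)$. Also, $c\langle m',\gamma'\rangle=-(1+\delta-u^2/\delta)$. We seek a trajectory in the form

$$x^k=\gamma(u_k),\qquad u_{k+1}=u_k+\rho_kv_k,\qquad s^k=\frac{x^k-x^{k+1}}{\rho_k}-m(u_{k+1}). \tag{22}$$

Then $x^k-\rho_ks^k=x^{k+1}+\rho_km(u_{k+1})$, so (3) holds for large $k$. Equation (6) requires $\xi^k=s^{k-1}+(s^k-s^{k-1})/\alpha_k$. It remains to choose $v_k$ so that this vector belongs to $\partial F(x^k)$.

3⁰. Suppose that $(u,v)=(u_k,v_{k-1})$ lies in $\mathcal U=\{\delta^2<u^2+c^2v^2<9\delta^2\}$. Put $v_k=v+\rho_ka$, $|a|\le1$. Taylor's formula gives

$$\xi^k=-m-(v+ca)\gamma'-cvm'-c\,\frac{\rho_k+\rho_{k-1}}{2\rho_k}\,v^2\gamma''+o(1).$$

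Here all functions are evaluated at $u$. For fixed $\delta$, the remainder tends to zero as $k\to\infty$ uniformly in $u,v,a$, because $\rho_{k-1}/\rho_k$ is bounded. Therefore

$$\langle\xi^k,\gamma'\rangle=-ca+(\delta-u^2/\delta)v+o(1).$$

For small $\delta$ and large $k$, the intermediate value theorem provides $a\in[-1,1]$ with $\langle\xi^k,\gamma'\rangle=u/c$. This value satisfies

$$ca=(\delta-u^2/\delta)v-u/c+o(1). \tag{23}$$

In particular, $\|\xi^k\|\le1/(c\kappa_0)+O(\delta)+o(1)<\beta$. By (21), $\xi^k\in\partial F(x^k)$.

4⁰. By (23), the pairs $(u_k,v_{k-1})$ follow an Euler scheme with vanishing errors for

$$c^2\ddot u-c(\delta-u^2/\delta)\dot u+u=0.$$

In the variables $q=u/\delta$ and $t/c$ this is the van der Pol equation $q''-\delta(1-q^2)q'+q=0$. For small $\delta$ it has an asymptotically stable cycle near the circle $q^2+q'^2=4$ [20], hence inside $\mathcal U$.

Take a large $k_0$ and a point $(u_{k_0},v_{k_0})$ on the cycle, and let $x^0=\gamma(u_{k_0})$. By Remark 2.1, the corresponding state (22) is reached with positive probability. By Lemma 3.4, the construction then continues in $\mathcal U$ forever.

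If $u_k\to0$, then $v_k$ is eventually bounded away from zero. It also has constant sign, since $v_k-v_{k-1}\to0$. This contradicts $\sum\rho_k=\infty$. Hence $\{x^k\}$ has a limit point $\gamma(u)$ with $0<|u|\le3\delta$, which is nonstationary. Q.E.D.

**Remark 5.2.** We do not know whether the condition $cL\le R(X)$ is necessary for every nonsmooth regular set. For the polygon (8) and the weights (11), necessity follows from Theorem 4.1.

## 6. CORRECTED METHOD WITH LONG MEMORY ON AN ARBITRARY REGULAR SET

Inequality (19) identifies the stored normal component as the source of nonconvergence. The projection itself supplies a normal $h^k$ through (10), so this component can be deleted without evaluating $\psi$ or its gradients:

$$s^k=(1-\alpha_k)p^{k-1}+\alpha_k\xi^k,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k), \tag{24}$$

$$p^k=s^k+e^k,\qquad e^k=\max\{0,-\langle s^k,h^k\rangle\}\frac{h^k}{\|h^k\|^2}. \tag{25}$$

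Here $p^{-1}=0$, and $e^k=0$ if $h^k=0$. The rule imitates an inelastic impact, an idea used for smooth constraint functions in [11].

**THEOREM 6.1.** *Let $F$, $\psi$ be generalized differentiable, let $X$ be compact and regular, and let $F^*$ contain no interval. Under conditions (4), (5), (7), method (24), (25) converges for every $c\in(0,\infty)$. Moreover, $s^k\to0$ almost surely.*

**Proof.** Fix an outcome for which $\sum\rho_k(\xi^k-g^k)$ converges. Then $\xi^k$ and $g^k$ have the same weak limits. Since $\|p^k\|^2=\|s^k\|^2-\|e^k\|^2$, we have $\|p^k\|\le\|s^k\|\le C$. Furthermore,

$$p^k-p^{k-1}=\alpha_k(\xi^k-p^{k-1})+e^k,\qquad e^k\in N_X(x^{k+1}). \tag{26}$$

1⁰. By regularity, separation, and upper semicontinuity, each point of $X$ has a neighborhood in which all normals satisfy $\langle a,h\rangle\ge\mu\|h\|$, for some unit vector $a$ and some $\mu>0$. Choose a finite cover of $X$ by such neighborhoods. The curve $x(t)$ has speed at most $2C$, so on every time interval of a sufficiently small fixed length it stays in one of them. Summing (26) over such an interval gives $\mu\sum\|e^k\|\le2C+2C\sum\alpha_k$. Hence there is a constant $B$ such that, for all large $\tau$,

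$$\sum_{\tau\le t_k<\tau+1}\|e^k\|\le B. \tag{27}$$

Since $\|s^{k+1}-s^k\|\le\|e^k\|+2C\alpha_{k+1}$, the shifts of $s^k$ have uniformly bounded variation on unit intervals. By Helly's theorem, we may assume that they converge to $s(t)$ at every $t$, and thus strongly in $L^2$ on bounded intervals.

2⁰. By (25), $\langle s^k,h^k\rangle\ge-C\|e^k\|$. By (27), the shifts of $e^k$ tend to zero locally in $L^1$. Therefore $\langle s,h\rangle\ge0$ almost everywhere. On the other hand, $\dot y=-s-h$ and Lemma 3.2 give $\langle s,h\rangle=-\|h\|^2$. Thus

$$h=0,\qquad\dot y=-s.$$

The derivatives of the limit trajectories consequently have uniformly bounded variation on $[0,1]$ and form a precompact set in $L^2$. So the functional (20) is continuous on $\Lambda$.

3⁰. From (24) and $\|p^{k-1}\|\le\|s^{k-1}\|$ we obtain

$$\|s^k\|^2-\|s^{k-1}\|^2\le2\alpha_k\langle\xi^k-s^k,s^k\rangle+O(\alpha_k^2).$$

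Sum these inequalities, pass to the limit, and apply Lemma 3.2. For all $t'<t''$,

$$F(y(t''))+\frac c2\|s(t'')\|^2\le F(y(t'))+\frac c2\|s(t')\|^2-\int_{t'}^{t''}\|\dot y\|^2dt. \tag{28}$$

Thus $V(y_\tau)$ is nonincreasing.

4⁰. Suppose that $V(y_\tau)$ is constant for $\tau\ge0$. Then $y(t)=y(0)$ for $t\ge0$, and $s(t)=0$ for almost all such $t$. Choose $0<t'<t''$ with $s(t')=s(t'')=0$, and sum (26) between the times $\tau_j+t'$ and $\tau_j+t''$. All terms containing $p^k$ vanish in the limit, so

$$\sum e^k\to-\frac1c\int_{t'}^{t''}g(t)\,dt.$$

The graph of $N_X$ is closed, so $\operatorname{dist}(e^k,N_X(y(0)))=o(1)\|e^k\|$ uniformly over these indices. By (27) and convexity of the cone, the limit belongs to $N_X(y(0))$. The mean of $g$ over $[t',t'']$ belongs to $\bar\partial F(y(0))$. Hence $y(0)\in X^*$, and Lemma 3.3 gives convergence.

5⁰. Since $V$ is constant on $\Lambda$, every limit trajectory is constant, and $s=0$ almost everywhere. By (28), $s=0$ everywhere. Every limit point of $\{s^k\}$ has the form $s(0)$ for suitable shifts $\tau_j=t_{k_j}$. Therefore $s^k\to0$. Q.E.D.

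## REFERENCES

1. Yu. M. Ermol'ev and V. I. Norkin, "Stochastic generalized gradient method for nonconvex nonsmooth stochastic optimization," Cybern. Syst. Anal., **34**, No. 2, 196-215 (1998).
2. A. M. Gupal, Stochastic Methods for Solving Nonsmooth Extremal Problems [in Russian], Naukova Dumka, Kiev (1979).
3. V. S. Mikhalevich, A. M. Gupal, and V. I. Norkin, Nonconvex Optimization Methods [in Russian], Nauka, Moscow (1987).
4. A. Ruszczyński, "Convergence of a stochastic subgradient method with averaging for nonsmooth nonconvex constrained optimization," Optim. Lett., **14**, 1615-1625 (2020).
5. V. V. Mai and M. Johansson, "Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization," arXiv:2002.05466 (2020).
6. T. Le, "Nonsmooth nonconvex stochastic heavy ball," arXiv:2304.13328 (2023).
7. N. Xiao, X. Hu, and K.-C. Toh, "Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization," arXiv:2307.10053 (2023).
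8. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," Found. Comput. Math., **20**, 119-154 (2020).
9. N. Xiao, K. Ding, X. Hu, and K.-C. Toh, "Developing Lagrangian-based methods for nonsmooth nonconvex optimization," arXiv:2404.09438 (2024).
10. M. Lapucci and D. Scuppa, "Fully convergent projection-based methods with momentum under nonconvex geometric constraints," arXiv:2607.22510 (2026).
11. M. Muehlebach and M. I. Jordan, "Accelerated first-order optimization under nonlinear constraints," arXiv:2302.00316 (2023).
12. V. I. Norkin, "Generalized-differentiable functions," Cybernetics, **16**, No. 1, 10-12 (1980).
13. F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York (1983).
14. M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," SIAM J. Contr. Optim., **44**, No. 1, 328-348 (2005).
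15. E. A. Nurminskii, Numerical Methods for Solving Deterministic and Stochastic Minmax Problems [in Russian], Naukova Dumka, Kiev (1979).
16. W. Hahn, Stability of Motion, Springer, Berlin (1967).
17. G. H. Hardy and J. E. Littlewood, "A maximal theorem with function-theoretic applications," Acta Math., **54**, 81-116 (1930).
18. H. Federer, "Curvature measures," Trans. Amer. Math. Soc., **93**, 418-491 (1959).
19. H. Brézis, Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).
20. J. Guckenheimer and P. Holmes, Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields, Springer, New York (1983).
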